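# The Price of Dynamic Consistency: Memory versus Disk Reads in Quantized Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized vector database answers nearest neighbor queries from compressed data in memory and keeps the exact vectors on disk. Aden-Ali et al. showed that one disk read per update keeps such a database *dynamically consistent*, so that it always answers as a freshly built one would. We determine the cost of reading less often. Consider Euclidean $(1+\epsilon)$-approximate search with failure probability $\delta$, over at most $N$ vectors with $b$-bit coordinates. If only a $p$ fraction of updates may read the disk, the optimal expected memory of a dynamically consistent structure is

$$\Theta\Big(\epsilon^{-2}\Big(\log N+b\log\frac{\min\{N,1/p\}}{\delta}\Big)\Big)\quad\text{bits per point.}$$

This holds for $\epsilon,\delta$ below small constants, dimension between $C\epsilon^{-2}\log(N/\delta)$ and $2^b$, and $\min\{N,1/p\}\ge\max\{b,64\}$. Streams are oblivious, and neither the random seed nor running time is charged. The lower bound lets each read return the entire disk, while the matching structure fetches at most $p$ vectors per update, amortized. In particular, polynomially rare reads rule out any asymptotic saving over data-oblivious sketches. This cost is caused by consistency: without it, such a saving is possible with no reads at all.

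## 1 Introduction

Data-dependent quantization saves space in approximate nearest neighbor (ANN) search by discarding distance scales. A data-oblivious sketch spends about $\epsilon^{-2}\log N$ bits per point at each of about $b$ scales [14]. A quantizer that sees the whole dataset needs only a few scales per point [11, 12]. Under updates, however, a new point can make a discarded scale relevant again.

Aden-Ali, Ferhatosmanoglu, Greaves-Tunnell, Mishra and Wagner [1] introduced the DySk model to study this problem. Queries in that model use main memory alone, and updates may recover discarded information from disk. For $O(\log N)$-bit coordinates, their Theorem 3.1 gives a dynamically consistent ANN structure with

$$O\big(\epsilon^{-2}\log N\,(\log\tfrac1{\epsilon\delta}+\log\log N)\big)$$

bits per point and one disk read per update. Writes can be sent in the background, but an update has to wait for its read. This leads to our question: *how rarely can a dynamically consistent quantizer read its disk and still compress?*

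### 1.1 Our Contributions

Let $p$ be the fraction of updates that read the disk, and let $G=\min\{N,1/p\}$. Under the parameter assumptions of Section 2, we prove the following.

- **A lower bound (Theorem 1).** In dimension at least $C\epsilon^{-2}\log(N/\delta)$, and for $G\ge64$, dynamic consistency requires $\Omega(\epsilon^{-2}(\log N+b\log(G/\delta)))$ bits per point. This holds for insertion-only streams and reads of unlimited size. A similar bound holds when queries return a shortlist for re-ranking.
- **An upper bound (Theorem 5).** There is a dynamically consistent structure with $O(\epsilon^{-2}(\log N+b\log(bG/\delta)))$ bits per point that fetches at most $p$ vectors per insertion, amortized. The two bounds match when $G\ge\max\{b,64\}$.

The table shows the consequences for fixed $\epsilon,\delta$, for $b=\Theta(\log N)$, and for dimension a large constant times $\log N$. An uncompressed vector then takes $\Theta(\log^2N)$ bits. Here $c>0$ is any constant.

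| Consistent | Read rate $p$ | Bits per point | Source |
|---|---|---|---|
| yes | $1$ | $O(\log N\log\log N)$ | [1] |
| yes | $(\log N)^{-c}$ | $\Theta(\log N\log\log N)$ | Theorems 1, 5 |
| yes | $2^{-\sqrt{\log N}}$ | $\Theta(\log^{3/2}N)$ | Theorems 1, 5 |
| yes | $N^{-c}$ or $0$ | $\Theta(\log^2N)$ | Theorems 1, 5 |
| no | $0$ | $O(\log N\log\log N)$ | Remark 6 |

Thus, within the memory bound of [1], reads can be made rarer by any polylogarithmic factor, and by no more. At a polynomially small read rate, a consistent structure needs as much memory as the raw data, up to a constant factor.

Two limitations remain. For $64\le G<b$ our bounds differ by a factor of at most $O(\log b)$. Also, our structure scans its memory on each operation, so it does not have the polylogarithmic running times stated in [1].

**Our techniques.** The lower bound rests on the observation that consistency amplifies accuracy. Suppose that $g-1$ new points arrive near an old point $x$, placed so that all $g$ points are exchangeable. If none of them is a valid answer to a query, then one of them is reported with probability at most about $\delta$. A consistent structure must treat the old point like the new ones, so it reports $x$ with probability at most about $\delta/g$. When $g$ is a small multiple of $1/p$, the new points probably arrive without a read. The memory must therefore already support a test for $x$ with this small error. Such a test costs $\epsilon^{-2}\log(g/\delta)$ bits, for a typical point at a typical scale.

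For the upper bound, every point keeps a short code at all scales and a long code only at scales where it may have many neighbors. A trie of locality-sensitive hashes identifies those scales. A new point stores its long code one step beyond the existing trie, which is cheap because its neighbors already account for most of that code. By the time a region becomes crowded, nearly all of its points have the required bits, and only a few must be fetched.

### 1.2 Prior Methods

The per-scale sketches of Kushilevitz, Ostrovsky and Rabani [14] are consistent and never read the disk. They correspond to the endpoint $p=0$ of our trade-off. Indyk and Wagner [12] gave a static ANN sketch with $O(\epsilon^{-2}\log N\log(1/\epsilon))$ bits per point for $b=O(\log N)$. They also proved a lower bound of $\Omega(\epsilon^{-2}\log N)$ for $\delta<1/N^2$. The structure of [1] makes a quadtree variant of this sketch [11] dynamic. We know of no earlier lower bound on disk reads in the DySk model.

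The closest lower bounds concern *distance estimation*. For estimating all distances from $k$ queries to the dataset, Indyk and Wagner [12, Theorem 1.3] proved a bound of the same shape as ours, with $k$ in the role of $G$. See also [13, 16]. In that problem the small error per pair of points is part of the specification. For one ANN query their bound does not apply, as their own static sketch shows. We derive the small error from consistency and the scarcity of reads. Section 5 credits the other tools we use.

## 2 Definitions and Computational Model

The universe is $\mathcal U=\{0,\dots,2^b-1\}^d$ with the Euclidean norm. Throughout, we assume

$$0<\epsilon\le1/24,\qquad0<\delta\le1/16,\qquad b\ge3,\qquad d\le2^b.$$

Logarithms are binary, and $y_+=\max\{y,0\}$.

A dataset $X$ consists of $n\le N$ points. Each point is a vector in $\mathcal U$ together with a distinct identifier in $[N]$. An insertion supplies both, and a deletion supplies an identifier. Streams start from the empty dataset.

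A point $x\in X$ is *valid* for a query $q\in\mathcal U$ if $\|x-q\|\le(1+\epsilon)\min_{y\in X}\|y-q\|$. A structure solves $(\epsilon,\delta)$-ANN if, for every fixed stream and query, it returns the identifier of a valid point with probability at least $1-\delta$.

### 2.1 Dynamic Consistency

Following [1], a structure is *dynamically consistent* if, for every random seed, its answers depend only on the query and the current dataset. Its memory contents may depend on the history.

Our lower bound needs less. Call a structure *weakly consistent* if the *distribution* of its answer to each single query depends only on that query and the current dataset.

### 2.2 The DySk Model and the Read Rate

The structure has a main memory, an unbounded disk and a read-only random seed. Queries cannot access the disk. Updates can read and write it, and one I/O may name several addresses. We use two measures.

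- **Memory.** The structure uses $m$ *bits per point* if, after every fixed stream leaving $n\ge1$ points, its main memory is a string of expected length at most $mn$. The seed and the scratch space used during an operation are not counted.
- **Read rate.** The structure has *read rate* $p\in[0,1]$ if, on every fixed stream of $T$ updates, the expected number of updates that read the disk is at most $pT$.

We write $G=\min\{N,1/p\}$, with $G=N$ when $p=0$.

## 3 A Lower Bound for Consistent Quantization

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $d\ge C\epsilon^{-2}\log(N/\delta)$ and $G\ge64$. Consider a weakly consistent structure with read rate $p$ that supports insertions.*

- ***Single answers:*** *If it solves $(\epsilon,\delta)$-ANN, it uses $\Omega\big(\epsilon^{-2}(\log N+b\log(G/\delta))\big)$ bits per point.*
- ***Shortlists:*** *If it returns at most $k\le G/C$ identifiers, which include a valid one with probability at least $1-\delta$, it uses $\Omega\big(\epsilon^{-2}b\log(G/k)\big)$ bits per point.*

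The hard stream begins with $\lfloor N/2\rfloor$ uniformly random points. It continues with batches of $\Theta(G)$ points, each placed in a dyadic cube of random size around a random old point. Some batch is likely to be processed without a read. After that batch, we query a corner of its cube. The answer reveals whether the corner is correlated with the old point, and consistency makes false alarms rare. The full proof is in Appendix A.

## 4 A Matching Quantizer

### 4.1 The Basic Quantizer

Let $D=2b+1$. All distances in $\mathcal U$ are below $2^{D-1}$, and we use the scales $s=0,\dots,D-1$. A *hash bit at scale $s$* is the function

$$h(x)=\big\lfloor\langle\gamma,x\rangle/2^s+\theta\big\rfloor\bmod2,$$

where $\gamma$ is a standard Gaussian vector and $\theta$ is uniform in $[0,1)$.

Given $\gamma$, the probability that $h(x)\ne h(y)$ is the distance from $\langle\gamma,x-y\rangle/2^s$ to $2\mathbb Z$. Averaging the Fourier series of this triangle wave gives $\Pr[h(x)\ne h(y)]=\varphi(\|x-y\|/2^s)$, where

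$$\varphi(\tau)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\dots}j^{-2}e^{-\pi^2j^2\tau^2/2}.$$

The function $\varphi$ is increasing, with $\varphi(\tau)\le\tau$ and $\varphi(1)>0.49$. Its derivative is bounded below by a positive constant on $[1/4,2]$. Hence there is $\eta=\Theta(\epsilon)$ such that

$$\varphi\big((1+\epsilon/3)\tau\big)\ge\varphi(\tau)+\eta\qquad\text{for all }\tau\in[1/4,1].\tag{1}$$

Fix an integer *capacity* $K\ge1$, and put

$$L=\lceil4\log(ND/\delta)\rceil,\qquad\kappa=\lceil\log(KD/\delta)\rceil,\qquad B=32/\eta^2.$$

The seed holds two families of hash bits, all mutually independent.

**Routing bits.** Let $z_s(x)$ be a block of $L$ hash bits at scale $s$. For $0\le t\le D$, the *prefix of height $t$* of $x$ is $(z_{D-1}(x),\dots,z_t(x))$. Prefixes are the nodes of a trie, whose root is the empty prefix of height $D$.

**Estimation bits.** The *code of $x$ at height $t$* consists, for each scale $s$, of the first

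$$\ell_s(t)=\Big\lceil B\big(\kappa+L\,2^{-(t-s)_+/2}\big)\Big\rceil$$

estimation bits of $x$ at that scale. It has full length at the scales $s\ge t$, and below them its length decays geometrically to about $B\kappa$. Raising the height only truncates the code, so it never needs the disk.

**Queries.** Suppose every $x\in X$ has a code at some height $t(x)$. Let $\Delta_s(x)$ be the fraction of its estimation bits at scale $s$ that differ from those of $q$. For $r\in[1/2,2^{D-1})$, let $\sigma(r)$ be the scale with $2^{\sigma(r)-1}\le r<2^{\sigma(r)}$. Define

$$\operatorname{est}(x)=\sup\big\{r\in[1/2,2^{D-1}):\ \Delta_{\sigma(r)}(x)>\varphi(r/2^{\sigma(r)})\big\},$$

with $\sup\emptyset=0$. The query returns the point of smallest estimate, breaking ties by identifier.

**Lemma 2 (accuracy).** *Fix $X$ and $q$. Assign each point to one of its prefixes, independently of the estimation bits, so that every node of positive height receives at most $K$ points. With codes at the assigned heights, the query returns a valid point with probability at least $1-\delta$.*

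The proof is in Appendix B.1.

### 4.2 Dynamic Updates

Assume $K\ge8D$. We maintain a subtree of the trie that is closed under taking ancestors. Each point is *held* by one of its prefixes, and memory stores its code at that height. A node is *occupied* if it holds a point and *vacant* otherwise. Its *load* is the number of points held in its subtree. We keep three invariants.

- **(I1)** A node of positive height holds at most one point.
- **(I2)** An occupied node of positive height has load at most $K$.
- **(I3)** A vacant node has load greater than $K/2$.

To *place* a point whose vector is known, follow its prefixes as far as the tree goes. If this reaches height $0$, put the point there. Otherwise create the next node on its path and put the point in that node.

**Insertion.**

1. Write the new vector to disk and place the point.
2. If some node $u$ now violates (I2), let $P$ be the set of occupied nodes of positive height in the subtree of $u$ whose load exceeds $K-D$.
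3. Fetch the vectors of the points held in $P$ with one read. Make these nodes vacant and place their points again.

**Deletion.**

1. Remove the point, and discard all nodes of load zero.
2. While some vacant node $u$ has load at most $K/2$, move a point from a leaf below $u$ up to $u$, truncate its code, and discard all nodes of load zero.

All choices are made by a fixed rule that ignores the estimation bits.

**Lemma 3 (few reads).** *For every seed, these procedures preserve (I1)–(I3). Each read fetches at most $D$ vectors. A stream with $T$ insertions and any number of deletions fetches at most $4DT/K$ vectors.*

**Lemma 4 (compression).** *Fix $X$. Suppose the tree and the positions of its points are independent of the estimation bits, and the tree has at most $2n$ nodes. Then the tree, identifiers and codes have a lossless encoding, computable from them alone, of expected length $O(nB(\kappa D+L))$.*

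These lemmas are proved in Appendices B.2 and B.3.

### 4.3 Putting Everything Together

The tree depends on the history, so queries must not use the stored heights. Define the *canonical height* $t^*(x)$ as the largest $t$ such that at most $K$ points of $X$ have the same height-$t$ prefix as $x$. If there is no such $t$, let $t^*(x)=0$. This quantity depends only on the dataset and the seed.

The full structure maintains the tree in the encoding of Lemma 4. It answers each query with the codes at the canonical heights.

### 4.4 Theoretical Guarantees

**Theorem 5.** *For every $p\in[0,1]$ there is a dynamically consistent structure that solves $(\epsilon,\delta)$-ANN under insertions and deletions, with the following guarantees.*

- ***Memory size:*** *$O\big(\epsilon^{-2}(\log N+b\log(bG/\delta))\big)$ bits per point, in expectation.*
- ***I/Os per update:*** *An insertion writes one vector and makes at most one read, of $O(b)$ vectors. A deletion makes no read.*
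- ***Total reads:*** *For every seed, a stream with $T$ insertions fetches at most $pT$ vectors.*

*Proof.* Take $K=\max\{8D,\min\{N,\lceil8D/p\rceil\}\}$, so that $K=O(bG)$.

**Reads.** If $K\ge N$, then (I2) is never violated and nothing is read. Otherwise $K\ge8D/p$, and Lemma 3 gives the bound.

**Consistency.** We show that the canonical codes can be obtained from memory. Consider the path from the root to the node holding $x$. If every node on it has load above $K$, then $x$ is held at height $0$ by (I2), and $t^*(x)=0$.

Otherwise, let $u$ be the highest node on the path with load at most $K$. Its proper ancestors have load above $K$, so they are vacant by (I2). Hence every point with prefix $u$ is held in the subtree of $u$. So at most $K$ points have prefix $u$, while each proper ancestor is a prefix of more than $K$ points. The height of $u$ is therefore $t^*(x)$.

In both cases the tree determines $t^*(x)$, and the canonical code is a truncation of the stored one. The answer thus depends only on $X$, $q$ and the seed.

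**Accuracy.** The canonical heights satisfy the hypothesis of Lemma 2.

**Memory.** There are at most $n$ occupied nodes. By (I3), each of the $D$ positive heights has at most $2n/K$ vacant nodes, and height $0$ has none. So the tree has at most $2n$ nodes, and Lemma 4 gives the bound. ∎

**Remark 6 (the role of consistency).** Run the update procedures with capacity $\infty$. Then nothing is ever read and no node stays vacant. Use $K=1$ in the code lengths, and answer queries at the *stored* heights. By (I1), Lemmas 2 and 4 still apply. This gives an inconsistent structure with read rate $0$ and $O(\epsilon^{-2}(\log N+b\log(b/\delta)))$ bits per point. Theorem 1 is therefore false without its consistency hypothesis.

## 5 Extended Related Work

**Information-theoretic tools.** Lemma 7 below is the strong data processing inequality for the binary symmetric channel [2], applied to testing against independence as in Hadar, Liu, Polyanskiy and Shayevitz [9]. We include its short proof. Revealing the coarser scales and summing information over scales is the augmented indexing method used in [13, 16].

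**Hashing and tries.** Our hash bit is the parity of the hash of Datar et al. [7], studied as a quantizer by Boufounos [4]. Tries of such hashes appear in LSH Forest [3]. Holding one point per node is the digital search tree of Coffman and Eve [6], and splitting at a capacity resembles burst tries [10]. Our count of the prefixes near a query is in the spirit of entropy-based and multi-probe hashing [15, 18].

**History independence and I/O complexity.** History independence [17] constrains the memory representation, and it is known to increase running time in comparison-based models [5]. Theorem 1 constrains only the answers and applies to arbitrary encodings. Goswami, Jacob and Pagh [8] bound the I/Os made by nearest neighbor queries, whereas we count those made by updates.

## Appendix A: Proof of the Lower Bound

Set $\rho=24\epsilon\le1$. A *noisy copy* of $u\in\{\pm1\}^d$ is obtained by multiplying each coordinate by a fresh independent sign of mean $\rho$.

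### A.1 The Cost of Testing Correlation

**Lemma 7.** *Let $u$ be uniform in $\{\pm1\}^d$ and independent of $W$. Let $M$ be any random variable, and let $v$ be a noisy copy of $u$. Suppose a randomized test accepts $(M,W,v)$ with probability at least $3/4$, and accepts with probability at most $\beta$ when $v$ is replaced by an independent uniform vector. Then*

$$\rho^2I(u;M\mid W)\ge\tfrac34\log(1/\beta)-1.$$

*Proof.* The KL divergence between the two inputs of the test is $I(v;M,W)=I(v;M\mid W)$. By data processing it is at least the divergence between the two outputs, which is at least $\frac34\log(1/\beta)-1$.

It remains to show that $I(v;M)\le\rho^2I(u;M)$ for each fixed value of $W$. With $H_2$ the binary entropy, let

$$f(y)=1-H_2\Big(\frac{1+y}2\Big)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)\ln2}.$$

The series gives $f(\rho y)\le\rho^2f(y)$. Put $Y_l=\mathbb E[u_l\mid M,u_{<l}]$. Then

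$$I(v;M)=\sum_lI(v_l;M,v_{<l})\le\sum_lI(v_l;M,u_{<l})=\sum_l\mathbb Ef(\rho Y_l)\le\rho^2\sum_l\mathbb Ef(Y_l)=\rho^2I(u;M).\qquad∎$$

### A.2 Cubes and Corners

For $s\in[b]$, the *plane* $u_s(x)\in\{\pm1\}^d$ lists the binary digits of weight $2^{s-1}$ in the coordinates of $x$, written as signs. The cube $Q_s(x)$ consists of the vectors that agree with $x$ in all planes above $s$.

For such a cube $Q$ and for $v\in\{\pm1\}^d$, let $q(Q,v)\in Q$ be the corner of $Q$ in direction $v$. Let $\mathcal P(Q,v,\tau)$ be the distribution on $Q$ in which all free digits are independent, plane $s$ has mean $\tau v$, and the lower planes are uniform. Thus $\tau=0$ gives the uniform distribution on $Q$.

**Lemma 8.** *Let $q=q(Q,v)$, $a=(2^s-1)/2$ and $\nu(y)=\|y-q\|^2/(da^2)$. There are $\mu\le2$ and $\omega\ge1$, depending only on $s$, with the following properties.*

1. *If $y\sim\mathcal P(Q,v,\tau)$, then $|\nu(y)-(\mu-\omega\tau)|\le\rho/8$, except with probability $2e^{-d\rho^2/512}$.*
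2. *If $s\le b-2$ and $y$ is uniform in $\mathcal U$, then $\nu(y)>4$, except with probability $e^{-d/2500}$.*

*Proof.* For part 1, let $o_l$ be the offset of $y_l$ from the center of $Q$. Its sign has mean $\tau v_l$. Its magnitude is independent of its sign and uniform on $\{\frac12,\frac32,\dots,a\}$, with mean $2^{s-2}$. Hence

$$\mathbb E\frac{(o_l-av_l)^2}{a^2}=\mu-\omega\tau,\qquad\text{where }\mu=1+\frac{\mathbb Eo_l^2}{a^2},\quad\omega=\frac{2^{s-1}}a.$$

These $d$ terms are independent and lie in $[0,4]$, so Hoeffding's inequality applies.

For part 2, the terms $(y_l-q_l)^2/4^b$ lie in $[0,1]$ and have mean at least $(1-4^{-b})/12\ge1/13$. By Hoeffding's inequality their average is at least $1/16$, except with the stated probability. Finally, $a^2<4^b/64$. ∎

We apply the lemma to at most $N$ points, and call the dataset *typical* if none of its exceptions occurs. For large enough $C$, this has probability at least $1-\delta$.

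Suppose that in a typical dataset one point $y$ has a parameter $\tau\ge\rho/2$ that exceeds every other parameter by at least $\rho/2$. Then $\nu(y)\le2$, and every other point $y'$ satisfies

$$\nu(y')\ge\nu(y)+\rho/4=\nu(y)+6\epsilon>(1+\epsilon)^2\nu(y).\tag{2}$$

So $y$ is the only valid point.

### A.3 Proof of Theorem 1

**The stream.** Let $g=\lfloor G/64\rfloor\ge G/128$ and $R=\lfloor N/(4g)\rfloor\ge N/(8g)$. Assign identifiers by a uniformly random injection into $[N]$. First insert independent uniform vectors $x_1,\dots,x_{\lfloor N/2\rfloor}$. Then insert $R$ batches, each generated as follows.

1. Choose an index $i$ uniformly among those not used by earlier batches, and choose $s$ uniformly in $[b-2]$. Let $Q=Q_s(x_i)$.
2. Let $v$ be a noisy copy of $u_s(x_i)$.
3. Insert $g-1$ independent uniform points of $Q$, called the *companions*, and one *decoy* drawn from $\mathcal P(Q,v,\rho/2)$.

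The stream is independent of the seed and has at most $N$ insertions. So for some fixed $j\in[R]$, batch $j$ reads the disk with probability at most

$$pN/R\le8gp\le1/8.$$

Stop after that batch, and from now on let $i,s,Q,v$ refer to it. Query $q=q(Q,v)$. Call this experiment $H_1$. The experiment $H_0$ is identical, except that in batch $j$ the vector $v$ is drawn uniformly and independently.

In both experiments, each point other than $x_i$ and the points of batch $j$ is uniform in $\mathcal U$ and independent of $q$. This includes the earlier decoys, because each earlier $v$ is uniform given its cube. Part 2 of Lemma 8 covers all these points.

Given $Q$ and $v$, the companions have parameter $0$ and the decoy has parameter $\rho/2$. The point $x_i$ has parameter $\rho$ in $H_1$ and parameter $0$ in $H_0$. By (2), with probability at least $1-\delta$, the only valid point is $x_i$ in $H_1$ and the decoy in $H_0$.

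**The test.** Let $M$ be the memory just before batch $j$. Let $Z$ consist of the seed, the identifiers, and the indices and scales of the earlier batches. Put $W=(Z,i,s,Q)$. The pair $(M,W)$ has the same law in both experiments, and $u_s(x_i)$ is uniform and independent of $W$.

Given $(M,W,v)$, the test generates batch $j$ and simulates its insertions, ignoring writes. It rejects if a read is attempted. Otherwise it runs the query, and accepts if the identifier of $x_i$ is returned. In $H_1$ it accepts with probability at least $1-2\delta-1/8\ge3/4$.

**False alarms.** In $H_0$, the test accepts with probability at most that of the actual structure returning $x_i$. Condition on all indices and scales, on $Q$ and $v$, and on all points other than $x_i$ and its companions. The remaining $g$ vectors are independent and uniform in $Q$, and their identifiers are exchangeable. Permuting the roles of these $g$ points therefore preserves their joint law. It changes neither the dataset nor the query.

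By weak consistency, each of the $g$ points is returned with the same probability. With probability at least $1-2\delta$, the structure returns the decoy and hence none of them. So we may take

$$\beta=2\delta/g.$$

Since $\log(g/\delta)\ge4$, Lemma 7 gives

$$\rho^2I(u_s(x_i);M\mid W)\ge\tfrac34\log\frac g{2\delta}-1\ge\tfrac14\log\frac g\delta=\Omega\Big(\log\frac G\delta\Big).\tag{3}$$

**Summing over points and scales.** Fix a value of $Z$, and let $F$ be the set of indices unused before batch $j$. Then $|F|\ge N/4$. The pair $(i,s)$ is uniform in $F\times[b-2]$, independently of $M$ and the initial vectors. Knowing $Q$ amounts to knowing the planes $u_{>s}(x_i)$. By the chain rule and the independence of the initial vectors,

$$\sum_{i\in F}\sum_{s=1}^{b-2}I\big(u_s(x_i);M\mid u_{>s}(x_i)\big)\le\sum_{i\in F}I(x_i;M)\le H(M),$$

where all quantities are conditioned on the value of $Z$. Averaging over $Z$ gives

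$$I(u_s(x_i);M\mid W)\le\frac{4H(M)}{N(b-2)}.\tag{4}$$

A random binary string satisfies $H(M)\le2\mathbb E|M|+1$. Together, (3) and (4) yield $\mathbb E|M|=\Omega(N\epsilon^{-2}b\log(G/\delta))$. Some fixed stream attains this expectation.

**The term $\epsilon^{-2}\log N$.** Insert $N$ independent uniform vectors, and let $M$ be the resulting memory. Choose $i\in[N]$ uniformly, and let $W$ consist of $i$ and the seed. Query $q(\mathcal U,v)$, and accept if $x_i$ is returned.

If $v$ is a noisy copy of $u_b(x_i)$, then by (2) the test accepts with probability at least $1-2\delta$. If $v$ is independent, then the answer is independent of $i$, and the test accepts with probability at most $1/N$. Lemma 7 gives

$$\rho^2H(M)/N\ge\rho^2I(u_b(x_i);M\mid W)\ge\tfrac34\log N-1.$$

This completes the bound for single answers.

**Shortlists.** Use $H_0$ and $H_1$ again, and accept if no read is attempted and $x_i$ is on the list. The acceptance probability in $H_1$ is still at least $3/4$. In $H_0$, the list contains at most $k$ of the $g$ exchangeable points, so we may take $\beta=k/g$. For $G\ge Ck$ we have $\frac34\log(g/k)-1=\Omega(\log(G/k))$, and (4) finishes the proof. ∎

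## Appendix B: Proofs for the Quantizer

### B.1 Accuracy

We first bound the number of prefixes that occur near a query.

**Lemma 9.** *Fix $X$ and $q$. With probability at least $1-\delta/2$ over the routing bits, the following holds for all $0\le s<t\le D$. The points of $X$ within distance $2^{s+1}$ of $q$ have at most*

$$(4D^2/\delta)\exp\big(62L\,2^{-(t-s)/2}\big)$$

*distinct prefixes of height $t$.*

*Proof.* Let $(\gamma_{u,l},\theta_{u,l})$ define routing bit $l$ at scale $u$. Let $m_{u,l}$ be the distance from $\langle\gamma_{u,l},q\rangle/2^u+\theta_{u,l}$ to $\mathbb Z$. These margins are independent and uniform in $[0,1/2]$.

A chi-squared variable with $L$ degrees of freedom exceeds $4L$ with probability at most $(4e^{-3})^{L/2}\le2^{-L}$. So, except with probability $ND2^{-L}\le\delta/4$,

$$\sum_l\langle\gamma_{u,l},x-q\rangle^2\le4L\|x-q\|^2\qquad\text{for all }x\in X\text{ and all }u.\tag{5}$$

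Let $\|x-q\|\le2^{s+1}$ and $u=s+a$ with $a\ge1$. Bit $l$ can differ between $x$ and $q$ only if $|\langle\gamma_{u,l},x-q\rangle|\ge2^um_{u,l}$. Under (5), the set $J\subseteq[L]$ of differing bits therefore satisfies $\sum_{l\in J}m_{u,l}^2\le16L4^{-a}$. The number of sets with this property is at most

$$V_{s,u}:=\sum_{J\subseteq[L]}\exp\Big(2^a\Big(16L4^{-a}-\sum_{l\in J}m_{u,l}^2\Big)\Big)=e^{16L2^{-a}}\prod_l\big(1+e^{-2^am_{u,l}^2}\big).$$

Since $\mathbb Ee^{-2^am_{u,l}^2}\le\sqrt\pi\,2^{-a/2}$, we have $\mathbb EV_{s,u}\le\exp(18L2^{-a/2})$.

A prefix of height $t$ is determined by its sets $J$ at the scales $u\ge t$. So under (5), the number of prefixes is at most $\prod_{u\ge t}V_{s,u}$. The factors are independent, and $18/(1-2^{-1/2})<62$. The product thus has expectation at most $\exp(62L2^{-(t-s)/2})$. Markov's inequality and a union bound over at most $D^2$ pairs $(s,t)$ add $\delta/4$ to the failure probability. ∎

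*Proof of Lemma 2.* Fix routing bits that satisfy Lemma 9, and fix the heights. For a point $x$ of height $t$, the variable $\Delta_s(x)$ is an average of $\ell_s(t)$ independent indicators of mean $\varphi(\|x-q\|/2^s)$. By Hoeffding's inequality, it deviates by at least $\eta$ in a given direction with probability at most

$$\exp\big(-64\kappa-64L2^{-(t-s)_+/2}\big).\tag{6}$$

Let $x^*$ be a nearest neighbor of $q$. For each point $x$ at positive distance from $q$, put $r_x=\|x-q\|/(1+\epsilon/3)\ge1/2$ and $s_x=\sigma(r_x)$. Then $\|x-q\|\le2^{s_x+1}$. We exclude two kinds of events:

- $\Delta_s(x^*)$ exceeds its mean by at least $\eta$, for some scale $s$;
- $\Delta_{s_x}(x)$ falls below its mean by at least $\eta$, for some point $x$.

Group the points by their pair $(s,t)=(s_x,t(x))$. If $t\le s$, the group has at most $N\le e^L$ points. If $t>s$, its size is at most $K$ times the bound of Lemma 9. By (6), the excluded events have total probability at most

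$$\big(D+D(D+1)\cdot4KD^2/\delta\big)e^{-64\kappa}\le\delta/2.$$

Suppose none of them occurs. By (1), $\Delta_{s_x}(x)>\varphi(r_x/2^{s_x})$. Hence $\operatorname{est}(x)\ge\|x-q\|/(1+\epsilon/3)$, and this also holds trivially for points at distance zero.

Now take any $r\in[1/2,2^{D-1})$ with $r\ge(1+\epsilon/3)\|x^*-q\|$. Applying (1) with $\tau=r/((1+\epsilon/3)2^{\sigma(r)})$ gives $\Delta_{\sigma(r)}(x^*)\le\varphi(r/2^{\sigma(r)})$. Hence $\operatorname{est}(x^*)\le(1+\epsilon/3)\|x^*-q\|$.

The returned point is therefore within distance $(1+\epsilon/3)^2\|x^*-q\|\le(1+\epsilon)\|x^*-q\|$ of $q$. ∎

### B.2 Disk Reads

*Proof of Lemma 3.*

**Insertion.** Placing the new point preserves (I1) and (I3), and raises loads by one along a single path. A node $u$ that violates (I2) lies on this path and has load exactly $K+1$. It is the only such node, since an occupied proper ancestor of $u$ would have load at least $K+2$.

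Two incomparable nodes of $P$ would have total load at least $2(K-D+1)>K+1$. So $P$ lies on one path, and $|P|\le D$.

Each fetched point is placed strictly below its former node. No load therefore decreases, and only loads inside the subtree of $u$ increase, each by at most $D$. The vacated nodes have load above $K-D\ge K/2$, which gives (I3). Every other occupied node of positive height in this subtree either is new or had load at most $K-D$. This gives (I2).

**Deletion.** No load increases, and a newly occupied node has load at most $K/2$. So (I1) and (I2) are preserved. Every move raises the height of a point, so the loop terminates, and then (I3) holds.

**Total cost.** Define the potential

$$\Psi=\sum_{u\text{ occupied, of positive height}}\big(\operatorname{load}(u)-K/2\big)_+.$$

It is nonnegative and initially zero. Deletions do not increase it. Placing a new point increases it by at most $D$.

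For each fetched vector, vacating its node removes a term larger than $K/2-D$, and placing the point again adds at most $D$. The net decrease is at least $K/2-2D\ge K/4$. So $T$ insertions fetch at most $4DT/K$ vectors. ∎

### B.3 Main Memory Space

*Proof of Lemma 4.* The shape of the tree, one routing block per edge, and the identifiers and positions of the points take $O(nL)$ bits.

List the points in preorder. Consider a point $x$ of height $t$ and its predecessor $x'$. Let $t_0$ be the height of the lowest common ancestor of their nodes, with $t_0=D$ for the first point. We encode the code of $x$ in two parts.

**Scales $s<t_0$.** Write these bits explicitly. By the definition of $\ell_s(t)$, this takes

$$O\big(B\kappa D+BL(t_0-t+1)\big)$$

bits. Each of the $t_0-t$ edges from the common ancestor down to $x$ enters a subtree whose first point is $x$. So no edge is counted for two points, and the values $t_0-t$ sum to at most $2n$. The total is $O(nB(\kappa D+L))$.

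**Scales $s\ge t_0$.** Here both $x$ and $x'$ have the full length $\ell=\lceil B(\kappa+L)\rceil$. Write the number $w_s$ of positions in which they differ, followed by the gaps between those positions, in Elias gamma code. This takes $O(1)$ bits if $w_s=0$. Otherwise it takes $O(w_s\log(2\ell/w_s))=O(\sqrt{w_s\ell})$ bits.

Call the routing bits *good* if, for every scale $s$, any two points of $X$ with the same block $z_s$ are within distance $2^s$. Since $\varphi(1)>0.49$, they fail to be good with probability at most $N^2D\cdot0.51^L\le1/D$.

Condition on good routing bits and on the tree. If $t_0<D$, then $\|x-x'\|\le2^{t_0}$, so $\mathbb Ew_s\le\ell2^{t_0-s}$. By Jensen's inequality, the expected cost of this part is

$$\sum_{s\ge t_0}O\big(1+\ell\,2^{(t_0-s)/2}\big)=O(D+\ell).$$

If the routing bits are not good, the cost is still $O(D\ell)$, which adds $O(\ell)$ to the expectation.

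The codes can be recovered in order from this encoding, and its total expected length is $O(nB(\kappa D+L))$. ∎
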